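# Finite-sample boundary inference for the Makeham term, with a sharp threshold for the Gompertz–Makeham test

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood-ratio test for a Makeham term is calibrated with the law $\tfrac12\delta_0+\tfrac12\chi_1^2$. The existing justification fixes the ages and the mortality schedule, lets exposures grow proportionally, and assumes a compact, identified parameter set with interior nuisance parameters. For independent Poisson counts in the Gompertz–Makeham and gamma-Gompertz–Makeham models, we replace this limit by a finite-sample bound. The likelihood is maximized over the whole parameter space, and the frailty variance may be zero or arbitrarily close to zero. We require at least as many ages as parameters, an increasing true hazard, and a bound on the Gompertz slope times the window length. With $m$ ages and $N$ expected deaths, the null distribution is within $C\varepsilon$ of an explicit law whenever $\varepsilon^2\min(m,\log N)$ is small, where $\varepsilon$ is computed from the design and the true hazard. This gives critical values whose level is controlled uniformly in the frailty variance.

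For Gompertz–Makeham with equally spaced ages and comparable exposures, under the same bound on the slope, we find exactly when the half-and-half limit holds as $N\to\infty$. The standardized Gompertz slope must exceed $\sqrt{2\log\log\min(m,N)}$ by an amount tending to infinity. When $m\to\infty$ we also find the limit at the threshold, where part of the mass escapes to infinity.

## 1 Introduction

A Makeham model adds a constant $\kappa\ge0$ to an age-dependent force of mortality (Makeham 1860). The constant is usually kept or dropped according to the likelihood-ratio statistic $T$ for

$$H_0:\kappa=0,\qquad H_1:\kappa>0.$$

The null value is a boundary point, so the relevant theory is that of Chernoff (1954) and Self and Liang (1987). Böhnstedt and Gampe (2019) apply it to the frailty variance, and Patricio (2026) to the Makeham term. Theorem 2.1 of the latter paper states that $T$ converges to $\tfrac12\delta_0+\tfrac12\chi_1^2$.

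That theorem gives no error bound. It concerns one fixed schedule and a fixed set of ages, and it assumes compactness, global identification and an interior nuisance parameter. Patricio also derives the limit at a frailty variance of zero. It depends on a correlation whose negative sign is argued heuristically and checked for one design. Control of the level for an unknown variance near zero is left open.

Three lines of general work bear on these questions.

- Kopylev and Sinha (2011) give the Gaussian limit with one nuisance parameter on the boundary; see also Bertinelli Salucci (2026). Andrews and Guggenberger (2009), Ketz (2018) and Shedden and Ekvall (2026) construct asymptotically uniform procedures near boundaries, under regularity conditions that must be verified model by model.
- Spokoiny (2012) and Anastasiou and Reinert (2020) give finite-sample versions of Wilks's theorem for regular problems.
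- Likelihood ratios for homogeneity in mixtures can diverge at an iterated-logarithm rate (Hartigan 1985; Bickel and Chernoff 1993; Liu, Pasarica and Shao 2003; Liu and Shao 2004). Hall and Stewart (2005) find the corresponding detection threshold for normal mixtures. This matters here because Makeham models are mixtures (Patricio and Missov 2024).

We make three contributions, each for an increasing true hazard whose Gompertz slope times the window length is bounded.

First, we prove a finite-sample bound for the Gompertz–Makeham and gamma-Gompertz–Makeham tests. The design enters only through explicit quantities, the parameter space is unrestricted, and identification is proved rather than assumed.

Second, we show that the correlation just mentioned is negative for every design with at least four ages. Together with the bound, this gives level control uniformly in the frailty variance.

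Third, for Gompertz–Makeham with equally spaced ages and comparable exposures, we give a necessary and sufficient condition for the half-and-half limit. The limit can hold when the constant cannot be estimated consistently. It can also fail when the Gompertz slope is estimated with vanishing relative error.

For other Makeham laws, the method adds the rate $n^{-1/2}$ to Patricio's theorem under its own regularity conditions.

## 2 Testing for a Makeham term

The data are independent counts $D_i\sim\operatorname{Poisson}\{e_i\mu(x_i)\}$ at ages $0\le x_1<\dots<x_m$, with fixed exposures $e_i>0$. The hazard is

$$
\mu(x)=\kappa+g(x;\lambda,\beta,\gamma),\qquad
g(x;\lambda,\beta,\gamma)=\frac{\lambda e^{\beta x}}{1+\gamma\frac{\lambda}{\beta}(e^{\beta x}-1)},
\tag{1}
$$

with $\lambda,\beta>0$ and $\kappa,\gamma\ge0$. The gamma-Gompertz–Makeham model has $d=4$ parameters. The Gompertz–Makeham model fixes $\gamma=0$ and has $d=3$. With $\ell(\mu)=\sum_i\{D_i\log\mu(x_i)-e_i\mu(x_i)\}$, the statistic is

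$$T=2\Big\{\sup_{\kappa\ge0}\ell-\sup_{\kappa=0}\ell\Big\},$$

where the other parameters of the model range over their entire domains.

Under $H_0$ the true hazard is $h=g(\cdot\,;\lambda_0,\beta_0,\gamma_0)$. It is strictly increasing exactly when $\lambda_0\gamma_0<\beta_0$. Fitted hazards need not be increasing.

### 2.1 The statistic and its distribution under the null hypothesis

Write

$$\nu_i=e_ih(x_i),\qquad N=\sum_i\nu_i,\qquad L=x_m-x_1,\qquad \Delta=\log\frac{h(x_m)}{h(x_1)}.$$

Let $\boldsymbol s(x)$ be the gradient of $\log\mu(x)$ in the $d$ parameters at their true values. The Fisher information is $\boldsymbol I=\sum_i\nu_i\boldsymbol s(x_i)\boldsymbol s(x_i)^\top$. We define

$$
\Gamma=N\max_{x_1\le x\le x_m}\boldsymbol s(x)^\top\boldsymbol I^{-1}\boldsymbol s(x),
\qquad
\varepsilon=\frac{\Gamma}{\Delta\sqrt N}.
\tag{2}
$$

The factor $\Gamma$ is the largest standardized prediction variance of the log hazard over the window. It does not change when all exposures are multiplied by a common factor.

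In the gamma-Gompertz–Makeham model, let $\boldsymbol K$ be the efficient information for $(\kappa,\gamma)$, that is, the Schur complement in $\boldsymbol I$ of the block for $(\lambda,\beta)$. Put

$$\rho=\frac{K_{12}}{\sqrt{K_{11}K_{22}}},\qquad \varphi=\arcsin(-\rho),\qquad \tau=\gamma_0\sqrt{K_{22}}.$$

In the Gompertz–Makeham model put $\varphi=\tau=0$. The reference law is

$$
F_{\varphi,\tau}(t)=\mathbb P\{S(\xi)\le\sqrt t\},\qquad
S(\xi)=\max_{0\le\theta\le\varphi}\{\xi_2\cos\theta-(\xi_1+\tau)\sin\theta\},
\tag{3}
$$

for $t\ge0$, with $\xi_1,\xi_2$ independent standard normal variables. In particular $F_{0,\tau}(t)=\Phi(\sqrt t)$ is the distribution function of $\tfrac12\delta_0+\tfrac12\chi_1^2$.

**Theorem 2.1 (Finite-sample Makeham-term test).** *For every $B>0$ there are constants $c,C>0$, depending only on $B$, with the following property. In either model, suppose that $H_0$ holds, $m\ge d$, $\lambda_0\gamma_0<\beta_0$ and $\beta_0L\le B$. Then $\boldsymbol I$ is positive definite, and in the gamma-Gompertz–Makeham model $-1<\rho<0$. If also $\varepsilon^2\min(m,\log N)\le c$, then*

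$$
\sup_{t\ge0}\big|\mathbb P(T\le t)-F_{\varphi,\tau}(t)\big|\le C\varepsilon.
\tag{4}
$$

The bound includes $t=0$, so it covers the probability that the Makeham term gives no improvement in fit. It places no lower bound on the expected count at any single age.

Under proportional exposure growth, $e_i=n\bar e_i$ with fixed ages, we have $\varepsilon=O(n^{-1/2})$. For increasing true hazards, Eq. (4) then gives the Gompertz–Makeham, positive-frailty and zero-frailty limits of Patricio (2026), with a rate and without compactness. It also applies when the ages, the slope and the frailty variance change with $n$. The proof is in Appendix C.

### 2.2 The hypothesis-testing rule

For $0\le\varphi\le\pi/2$, the function $S$ is at least $\xi_2$ and is nonincreasing in $\tau$. Hence

$$
\Phi(\sqrt t)-\frac{\varphi}{2\pi}e^{-t/2}=F_{\varphi,0}(t)\le F_{\varphi,\tau}(t)\le\Phi(\sqrt t).
\tag{5}
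$$

The left side is the mixture of $\delta_0,\chi_1^2,\chi_2^2$ with weights $\tfrac12-\tfrac{\varphi}{2\pi},\tfrac12,\tfrac{\varphi}{2\pi}$, which is the formula of Kopylev and Sinha (2011). Since $\rho<0$ for every design, the limit at zero frailty is always this mixture. This amends the statement in Patricio (2026) that the limit is not of mixture form.

For $\alpha\in(0,\tfrac12)$, let $t_\alpha(\varphi)$ solve $F_{\varphi,0}(t)=1-\alpha$.

**Corollary 2.2 (Level control with unknown frailty).** *Consider the gamma-Gompertz–Makeham model.*

1. *Under all the conditions of Theorem 2.1, $\mathbb P\{T>t_\alpha(\pi/2)\}\le\alpha+C\varepsilon$. No smaller constant cutoff has this property for all designs.*
2. *Fix $m\ge4$ ages and let exposures grow proportionally. Let $\widehat\varphi$ be $\varphi$ evaluated at the null maximum likelihood fit. For every nonempty compact set $\Theta\subset\{\lambda>0,\ \beta>0,\ 0\le\gamma<\beta/\lambda\}$ of null parameters,*
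$$\limsup_{n\to\infty}\ \sup_\Theta\ \mathbb P\{T>t_\alpha(\widehat\varphi)\}\le\alpha,$$
*with equality if $\Theta$ contains a point with $\gamma=0$.*

The second rule is a plug-in least favorable critical value in the sense of Andrews and Guggenberger (2009). The fitted correlation is well defined with probability tending to one, uniformly over $\Theta$.

### 2.3 Gompertz–Makeham model: when the correction holds

We now let the ages, exposures and parameters vary along a sequence. Let $\sigma^2$ be the variance of age under the weights $\nu_i/N$, and put

$$\zeta=\beta_0\sigma\sqrt N,\qquad k=\min(m,N),\qquad z=\sqrt{2\log\log k}.$$

Thus $\zeta$ is the true Gompertz slope divided by its standard error in the null model.

**Theorem 2.3 (Sharp threshold).** *Consider the Gompertz–Makeham model under $H_0$, with $m\ge3$ equally spaced ages and $N\to\infty$. Suppose that $\max_ie_i\le B\min_ie_i$ and $\beta_0L\le B$ for a fixed $B$.*

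1. *$T\xrightarrow{d}\tfrac12\delta_0+\tfrac12\chi_1^2$ if and only if $\zeta-z\to+\infty$.*
2. *If $k\to\infty$ and $\zeta-z\to a\in[-\infty,+\infty]$, then*
$$\mathbb P(T\le t)\to\Phi(a)\,\Phi(\sqrt t)\qquad\text{for every }t>0.$$

At the threshold, the test rejects at every fixed cutoff with limiting probability at least $1-\Phi(a)$. The cause is a competing fit, in which the Makeham term carries nearly all deaths and a very steep Gompertz component follows a chance excess at the oldest ages. Against a constant hazard this fit gains about $z^2$ in twice the log-likelihood, while the Gompertz fit gains about $\zeta^2$. A fixed compact parameter set on a fixed window excludes such fits by construction.

In these designs $\varepsilon$ is of order $1/\zeta$. Theorem 2.3 therefore shows that Eq. (4) can fail if we only assume that $\varepsilon$ is small.

The correction does not require $\kappa$ to be estimable. Take $\Delta=N^{-1/3}$, so that $\zeta$ is of order $N^{1/6}$ and the half-and-half limit holds. The hazard $\tfrac12h(x_1)\{1+e^{2\beta_0(x-x_1)}\}$ attributes about half of all deaths to the Makeham term. It differs from $h$ by a factor $1+O(\Delta^2)$, and $N\Delta^4\to0$, so asymptotically no procedure can distinguish the two.

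### 2.4 Other Makeham models

**Proposition 2.4.** *Let $\mu=\kappa+h(\cdot,\boldsymbol\theta)$, with fixed ages and $e_i=n\bar e_i$. Assume conditions (A1)–(A3) of Patricio (2026):*

- *the fitted set is $[0,\bar\kappa]\times\mathcal T$, with $\bar\kappa>0$, $\mathcal T$ compact and $\boldsymbol\theta_0$ interior to $\mathcal T$;*
- *the hazards at the fitted ages are continuous in the parameters, are bounded away from zero, and determine the parameters;*
- *they are three times continuously differentiable near $\boldsymbol\theta_0$, and the Fisher information is positive definite.*

*If the likelihood is maximized exactly, then under $H_0$, $\sup_{t\ge0}|\mathbb P(T\le t)-\Phi(\sqrt t)|=O(n^{-1/2})$.*

This is the rate that classical higher-order theory suggests for a fixed smooth model. It follows from the local step in the proof of Theorem 2.1.

## 3 Numerical illustrations

Table 1 evaluates Eq. (5) at a true frailty variance of zero. No simulation is involved.

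**Table 1.** Reference probabilities and critical values at $\tau=0$.

| $\rho$ | Weight of $\chi_2^2$ | Probability above $2.7055$ | $t_{0.05}(\varphi)$ |
|---|---|---|---|
| $\to0$ | 0 | 0.050 | 2.71 |
| $-0.630$ | 0.108 | 0.078 | 3.48 |
| $\to-1$ | 0.250 | 0.115 | 4.23 |

The middle row is the design of Patricio (2026), whose simulations gave $0.079$ and $3.489$. The last row gives the cutoff of Corollary 2.2(1).

The threshold of Theorem 2.3 grows very slowly: $z\approx1.68$ for $k=61$ and $z\approx2.29$ for $k=10^6$. It is therefore a concern for schedules with little detectable aging, rather than for national data on adults.

## 4 Conclusion

Under the conditions of Theorem 2.1, the two standard Makeham tests need neither a compact parameter set nor an identification assumption. One bound covers all admissible frailty variances, including those near zero. In the designs of Theorem 2.3, the Gompertz–Makeham calibration is governed by the information about the slope, and we have located its threshold exactly.

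Some limits remain. We have not computed the constants in Eq. (4), and we do not claim that its dependence on $\Gamma$ is optimal. The sharp threshold is proved only for Gompertz–Makeham. A decreasing true hazard is covered only by Proposition 2.4. All results use the Poisson likelihood.

---

# Proofs and technical results

## A Notation and likelihood inequalities

For a function $u$ of age, write

$$D(u)=\sum_iD_iu(x_i),\qquad \nu(u)=\sum_i\nu_iu(x_i),\qquad G=D-\nu,\qquad \|u\|^2=\nu(u^2).$$

Let $\langle\cdot,\cdot\rangle$ be the corresponding inner product, and put $D_+=\sum_iD_i$. Define

$$
|u|_*=\sqrt N\Big\{|u(x_m)|+\sum_{i<m}|u(x_{i+1})-u(x_i)|\Big\},\qquad
M=\frac1{\sqrt N}\max_j\Big|\sum_{i\le j}(D_i-\nu_i)\Big|.
$$

Doob's inequality gives $\mathbb EM^2\le4$. The triangle inequality and summation by parts give

$$
\|u\|\le\sqrt N\max_i|u(x_i)|\le|u|_*,\qquad |G(u)|\le M|u|_*.
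\tag{A.1}
$$

The log-likelihood ratio of the hazard $he^f$ against $h$ is

$$\mathcal L(f)=G(f)-\nu(e^f-1-f),$$

and $\mathbb Ee^{\mathcal L(f)}=1$ for nonrandom $f$. With $H(f)=\|e^{f/2}-1\|$, direct calculation gives

$$
\mathcal L(f)=2\mathcal L(f/2)-H(f)^2.
\tag{A.2}
$$

The supremum of $\mathcal L$ over all functions is $\sum_iY_i$, where $Y_i=D_i\log(D_i/\nu_i)-D_i+\nu_i$. Chernoff's bound on each tail gives $\mathbb P(Y_i>t)\le2e^{-t}$, so $\mathbb Ee^{Y_i/2}\le3$. Hence

$$
\mathbb P\Big\{\sup_f\mathcal L(f)>t\Big\}\le3^me^{-t/2}.
\tag{A.3}
$$

We use the following result of Shao and Zhang (2022, Theorem 2.1), which extends Chen and Shao (2007). Let $X_1,\dots,X_n$ be independent. Let $W=\sum_jW_j$, where $W_j\in\mathbb R^d$ is a centered function of $X_j$ and $W$ has identity covariance. Let $R$ be a function of all the $X_j$ with $\|R\|\le\delta$, and let $\delta^{(j)}$ be independent of $X_j$. For a standard normal vector $\xi$ and every convex set $A$,

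$$
|\mathbb P(W+R\in A)-\mathbb P(\xi\in A)|
\le259\sqrt d\sum_j\mathbb E\|W_j\|^3+2\,\mathbb E\{\|W\|\delta\}+2\sum_j\mathbb E\{\|W_j\|\,|\delta-\delta^{(j)}|\}.
\tag{A.4}
$$

Below, $c$ and $C$ are positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## B Local expansion under the boundary constraint

### B.1 A bound for the local statistic

Enclosing a statistic between two quadratic perturbations of a linear one, as we do here, is the approach of Pinelis and Molzon (2016).

**Lemma B.1.** *Let $V$ be a space of functions of age, of dimension $d\ge2$, on which $\|\cdot\|$ is a norm. Suppose that, for some $\varepsilon>0$ and $C_*\ge1$:*

- *(L1) $\max_i|v(x_i)|\le C_*\varepsilon\|v\|$ for all $v\in V$.*
- *(L2) The map $v\mapsto f_v=v+R_v$ is continuously differentiable on $\|v\|\le1/(C_*\varepsilon)$, with $f_0=0$ and*
$$|R_v-R_{\tilde v}|_*\le C_*\varepsilon(\|v\|+\|\tilde v\|)\|v-\tilde v\|.$$
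- *(L3) The sets $\mathcal C_0\subset\mathcal C_1\subset V$ are closed and convex and contain $0$. In some orthonormal coordinates,*
$$\operatorname{dist}(\xi,\mathcal C_0)^2-\operatorname{dist}(\xi,\mathcal C_1)^2=[S(\xi)]_+^2,$$
*where $S$ is given by Eq. (3) with $0\le\varphi<\pi/2$ and $\tau\ge0$.*

*Then there are $c_*,C>0$, depending only on $C_*$ and $d$, such that*

$$T_{\rm loc}=2\max_{v\in\mathcal C_1,\ \|v\|\le c_*/\varepsilon}\mathcal L(f_v)-2\max_{v\in\mathcal C_0,\ \|v\|\le c_*/\varepsilon}\mathcal L(f_v)$$

*satisfies $\sup_{t\ge0}|\mathbb P(T_{\rm loc}\le t)-F_{\varphi,\tau}(t)|\le C\varepsilon$.*

*Proof.* We may assume that $\varepsilon$ is small. By (L1) and Eq. (A.1), $N^{-1/2}\le C_*\varepsilon$. Define $Z\in V$ by $\langle Z,v\rangle=G(v)$ for $v\in V$. It is centered and has identity covariance. Put $U=\|Z\|+M$.

*The remainder.* Write $\mathcal L(f_v)=Q(v)+E(v)$, where $Q(v)=\langle Z,v\rangle-\tfrac12\|v\|^2$ and

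$$E(v)=G(R_v)-\langle v,R_v\rangle-\tfrac12\|R_v\|^2-\nu\big(e^{f_v}-1-f_v-\tfrac12f_v^2\big).$$

Consider a ball of radius $r\le1/(C_*\varepsilon)$. On it, $\|R_v\|\le C\varepsilon r^2$, $\|f_v\|\le Cr$ and $\max_i|f_v(x_i)|\le C$. Also $\max_i|f_v(x_i)-f_{\tilde v}(x_i)|\le C\varepsilon\|v-\tilde v\|$.

By Eq. (A.1) and (L2), the first term of $E$ has Lipschitz constant at most $C\varepsilon rM$, and the next two at most $C\varepsilon r^2$. The last term changes by at most

$$C(\|f_v\|^2+\|f_{\tilde v}\|^2)\max_i|f_v(x_i)-f_{\tilde v}(x_i)|.$$

So $E$ has Lipschitz constant at most $C\varepsilon r(M+r)$ on the ball, and $E(0)=0$.

Choose $c_*$ small, and work on the event $U\le c_*/(5\varepsilon)$. Then $|E(v)|\le\|v\|^2/4$ for $\|v\|\le c_*/\varepsilon$. Since $\mathcal L(f_0)=0$, all maximizers satisfy

$$
\|v\|\le4\|Z\|.
\tag{B.1}
$$

On the ball of radius $5U$, the remainder has Lipschitz constant at most $\eta=C\varepsilon U^2$.

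*Maximization.* Let $p_j$ be the projection of $Z$ on $\mathcal C_j$, so that $\|p_j\|\le\|Z\|$. By convexity, $Q(v)\le Q(p_j)-\tfrac12\|v-p_j\|^2$ on $\mathcal C_j$. The maximum of $Q+E$ therefore exceeds its value at $p_j$ by an amount in $[0,\eta^2/2]$. Also

$$\|p_1-p_0\|^2\le2\{Q(p_1)-Q(p_0)\}=[S(Z)]_+^2.$$

It follows that $|T_{\rm loc}-[S(Z)]_+^2|\le2\eta[S(Z)]_++\eta^2$, and hence

$$[S(Z)]_+-3\eta\le\sqrt{T_{\rm loc}}\le[S(Z)]_++\eta.$$

To treat the atom at zero, let $v_1$ be a maximizer over $\mathcal C_1$. Its first-order condition says that it is the projection of $Z+\nabla E(v_1)$ on $\mathcal C_1$. The function $S$ is 1-Lipschitz, so $S(Z)<-\eta$ implies $S\{Z+\nabla E(v_1)\}<0$. By (L3) and uniqueness of projections, we then have $v_1\in\mathcal C_0$ and $T_{\rm loc}=0$. Thus, for every $t\ge0$,

$$
\{S(Z)+3\eta\le\sqrt t\}\subset\{T_{\rm loc}\le t\}\subset\{S(Z)-3\eta\le\sqrt t\}.
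\tag{B.2}
$$

*Normal approximation.* Let $u$ be the unit vector with first two coordinates $(-\sin\frac\varphi2,\cos\frac\varphi2)$. Its inner product with each direction in Eq. (3) is at least $1/\sqrt2$. With $R=3\sqrt2\,\eta u$, this gives

$$S(Z+R)\ge S(Z)+3\eta,\qquad S(Z-R)\le S(Z)-3\eta.$$

The set $\{S\le\sqrt t\}$ is convex. By Eq. (B.2), it suffices to apply Eq. (A.4) to $Z\pm R$.

Write the count vector as a sum of $n=\lceil N\rceil$ independent, identically distributed Poisson vectors. The quantity $U$ is a norm of the centered count vector. Let $U_j$ be that norm of the $j$th centered summand, and $U^{(j)}$ that of the sum of the others. Then $U^{(j)}$ is independent of the $j$th summand, and $|U-U^{(j)}|\le U_j$.

Doob's inequality and the fourth moment of a Poisson sum give

$$\mathbb EU^4+\mathbb E(U^{(j)})^4\le C,\qquad \mathbb EU_j^2\le C/n,\qquad \mathbb EU_j^4\le C\varepsilon^2/n.$$

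For the last bound, each coordinate of the $j$th score has fourth moment $\nu(v^4)/n+3/n^2$ for some unit $v\in V$, and (L1) applies. The $j$th version of $M$ is at most $N^{-1/2}$ times one plus a Poisson variable of mean at most one.

By Cauchy–Schwarz, $\sum_j\mathbb EU_j^3\le C\varepsilon$. Take $\delta=C\varepsilon U^2$ and $\delta^{(j)}=C\varepsilon(U^{(j)})^2$. The right side of Eq. (A.4) is at most

$$C\varepsilon+C\varepsilon\,\mathbb EU^3+C\varepsilon\sum_j\mathbb E\{U_j^2(2U^{(j)}+U_j)\}\le C\varepsilon.$$

Finally, $\mathbb P\{U>c_*/(5\varepsilon)\}\le C\varepsilon^4$. ∎

### B.2 Proof of Proposition 2.4

Associate with each parameter displacement the linearization $v$ of the change in the log hazard, and let $f_v$ be the exact change. The norm $\|v\|$ is of the order of $\sqrt n$ times the displacement. Taylor's theorem gives (L1) and (L2) with $\varepsilon=n^{-1/2}$. Condition (L3) holds with $\varphi=\tau=0$, because $\mathcal C_1$ is a half-space and $\mathcal C_0$ is its boundary.

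The ball $\|v\|\le c_*/\varepsilon$ corresponds to a fixed neighborhood of the true parameter. Outside it, compactness and identification give $H(f)^2\ge cn$. By Eqs. (A.2) and (A.3), all those parameters have $\mathcal L<0$, except with probability at most $3^me^{-cn}$. Otherwise $T=T_{\rm loc}$, and Lemma B.1 applies. ∎

## C Proof of Theorem 2.1

We first pass to coordinates in which the constraints are linear and the expansion is uniform over designs. We then verify (L1)–(L3) and exclude distant fits. All constants depend only on $B$.

### C.1 A differential equation for the hazard

The logistic curve $g$ satisfies the classical equation $g'=\beta g-\gamma g^2$. Every hazard in Eq. (1) therefore solves

$$
\mu'=-c_0+c_1\mu-c_2\mu^2,\qquad
(c_0,c_1,c_2)=\big(\kappa(\beta+\gamma\kappa),\ \beta+2\gamma\kappa,\ \gamma\big).
\tag{C.1}
$$

Let $\mathcal R$ be the class of positive solutions on $[x_1,x_m]$ with arbitrary real coefficients, where $c_2=0$ is imposed when $d=3$. Each solution is constant or has a derivative that never vanishes.

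**Lemma C.1.**

1. *Two members of $\mathcal R$ that agree at $d$ distinct ages are identical.*
2. *A strictly increasing member of $\mathcal R$ belongs to the model if and only if $c_0,c_2\ge0$. It belongs to the null model if and only if $c_0=0$ and $c_2\ge0$.*

*Proof.* (1) Distinct solutions meet at most once, unless both are strictly monotone in the same direction. In that case let $p,\tilde p$ be their polynomials in Eq. (C.1). The inverse functions agree at $d$ points and have derivatives $1/p$ and $1/\tilde p$. By Rolle's theorem, $p-\tilde p$ has $d-1$ zeros. Its degree is at most $d-2$, so $p=\tilde p$. Uniqueness of solutions completes the argument.

(2) A nonconstant solution determines its coefficients, so necessity follows from Eq. (C.1). Conversely, if $c_0,c_2\ge0$, then $p$ is concave and $p(0)\le0<p\{\mu(x_1)\}$. So $p$ has a root $\kappa\in[0,\mu(x_1))$ with $\beta=p'(\kappa)>0$, and $\kappa=0$ when $c_0=0$.

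The function $g=\mu-\kappa$ solves $g'=\beta g-c_2g^2$ and is increasing. Hence $1/g=c_2/\beta+be^{-\beta x}$ with $b>0$, which is Eq. (1) with $\gamma=c_2$ and $1/\lambda=c_2/\beta+b$. ∎

### C.2 Local information and a uniform expansion

Rescale age so that the window is $[0,1]$. Divide all hazards by $h(x_1)$ and multiply the exposures by it. This multiplies each coefficient in Eq. (C.1) by a positive constant and leaves the likelihood ratios unchanged. From here on $\|\cdot\|_\infty$ is the supremum over the window.

Put $y_0=\log h$ and $w=y_0'$. Then $w=\bar\beta-\bar\gamma h>0$, where $\bar\beta=\beta_0L\le B$ and $\bar\gamma\ge0$ is the rescaled frailty variance. Since $w'=-\bar\gamma hw$ and $\int_0^1w=\Delta$,

$$0\le\bar\gamma h\le B,\qquad w\asymp\Delta,\qquad \Delta\le B,\qquad 1\le h\le e^B.$$

Consider the functions $A(y)=a_1-a_0e^{-y}-a_2e^y$, with $a_2=0$ when $d=3$. For each $A$ and each initial value, define $v$ and $f_v$ by

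$$
v'+\bar\gamma hv=A(y_0),\qquad
f_v'+\bar\gamma h(e^{f_v}-1)=A(y_0+f_v),\qquad f_v(0)=v(0).
\tag{C.2}
$$

The functions $v$ form a $d$-dimensional space $V$, and $v$ determines $A$ linearly. Where $f_v$ exists, $\mu_v=he^{f_v}$ belongs to $\mathcal R$, with coefficients $(a_0,\bar\beta+a_1,\bar\gamma+a_2)$.

Differentiate Eq. (C.1), divided by $\mu$, with respect to the parameters. This shows that the components of $\boldsymbol s$ lie in $V$. Up to positive scale factors in each entry, their vectors $(a_0,a_1,a_2)$ are as follows:

- $(\beta_0,2\gamma_0,0)$ for $\kappa$;
- $(0,1,0)$ for $\beta$;
- $(0,0,1)$ for $\gamma$, when $d=4$;
- $(0,0,0)$ for $\lambda$, with $v(0)\ne0$.

So they form a basis of $V$.

We have $(v/w)'=A(y_0)/w$, and a nonzero $A$ has at most $d-2$ zeros. By Rolle's theorem, a nonzero $v\in V$ has at most $d-1$ zeros. Hence $\boldsymbol I$ is positive definite. Moreover, $\Gamma=N\sup_{v\ne0}\|v\|_\infty^2/\|v\|^2\ge1$, so

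$$
\|v\|_\infty\le\sqrt{\Gamma/N}\,\|v\|\le\Delta\varepsilon\|v\|,\qquad N^{-1/2}\le B\varepsilon.
\tag{C.3}
$$

This proves (L1). We may assume from now on that $\varepsilon$ is small, since otherwise Eq. (4) is trivial. In particular $N$ is large.

**Lemma C.2.** *If $\|v\|_\infty,\|\tilde v\|_\infty\le c\Delta$, then $f_v$ exists on $[0,1]$, the hazard $\mu_v$ is strictly increasing, and $R_v=f_v-v$ satisfies*

$$
\|R_v-R_{\tilde v}\|_{C^1}\le\frac C\Delta(\|v\|_\infty+\|\tilde v\|_\infty)\|v-\tilde v\|_\infty.
\tag{C.4}
$$

*Proof.* For any $v\in V$, the function $v/w$ has at most three monotone pieces. Therefore

$$\int_0^1|A(y_0)|\,dx=\int_0^1w\,|(v/w)'|\,dx\le C\|v\|_\infty.$$

Put $A_\Delta(t)=A(\Delta t)$. Because $w\asymp\Delta$, a change of variable gives $\int_0^1|A_\Delta|\le C\|v\|_\infty$.

The function $A_\Delta$ solves $A_\Delta'''=\Delta^2A_\Delta'$. By compactness of $\Delta\in[0,B]$ and of the unit sphere of initial data, the $C^1[-1,2]$ norm of any solution is at most $C$ times its $L^1[0,1]$ norm. Thus

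$$
|A|\le C\|v\|_\infty,\qquad |A'|\le C\|v\|_\infty/\Delta\qquad\text{on }[-\Delta,2\Delta].
\tag{C.5}
$$

Write $f=f_v$. As long as $|f|\le\Delta$, Eq. (C.2) gives $|f'|\le C|f|+C\|v\|_\infty$. For small $c$, Gronwall's inequality shows that $f$ exists on $[0,1]$ and that $\|f\|_{C^1}\le C\|v\|_\infty<\min(\Delta,\min w)$. Hence $\mu_v$ is strictly increasing.

Let $\tilde f$ and $\tilde A$ correspond to $\tilde v$. Applying Eq. (C.5) to $v$ and to $v-\tilde v$ gives $|f'-\tilde f'|\le C|f-\tilde f|+C\|v-\tilde v\|_\infty$. So $\|f-\tilde f\|_\infty\le C\|v-\tilde v\|_\infty$.

Finally, $R=R_v-R_{\tilde v}$ vanishes at $0$ and satisfies

$$
\begin{aligned}
R'+\bar\gamma hR={}&\{A(y_0+f)-A(y_0+\tilde f)\}\\
&+\{(A-\tilde A)(y_0+\tilde f)-(A-\tilde A)(y_0)\}\\
&-\bar\gamma h\{(e^f-f)-(e^{\tilde f}-\tilde f)\}.
\end{aligned}
$$

By Eq. (C.5) and $\Delta\le B$, each term on the right is bounded by the right side of Eq. (C.4). Integrating this linear equation proves the lemma. ∎

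By Eq. (C.3), the lemma applies when $\|v\|\le c/\varepsilon$. We have $|u|_*\le2\sqrt N\|u\|_{C^1}$ and $\sqrt N\,\Gamma/(N\Delta)=\varepsilon$, so Eq. (C.4) gives (L2). The required differentiability is the smooth dependence of solutions on parameters.

### C.3 The constraints and the sign of the correlation

Put

$$\mathcal C_1=\{v:a_0\ge0,\ \bar\gamma+a_2\ge0\},\qquad \mathcal C_0=\mathcal C_1\cap\{a_0=0\}.$$

By Lemmas C.1 and C.2, for $\|v\|\le c/\varepsilon$ the hazard $\mu_v$ is in the full model exactly when $v\in\mathcal C_1$. It is in the null model exactly when $v\in\mathcal C_0$. For $d=3$ these sets are a half-space and its boundary, so (L3) holds with $\varphi=\tau=0$.

Let $d=4$. The components of $\boldsymbol s$ for $\lambda$ and $\beta$ span $V_{00}=\{a_0=a_2=0\}$. Let $u_\kappa$ and $u_\gamma$ be the other two components, projected orthogonally to $V_{00}$. Their Gram matrix is $\boldsymbol K$, and

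$$\mathcal C_1=V_{00}+\{b_1u_\kappa+b_2u_\gamma:\ b_1\ge0,\ b_2\ge-\gamma_0\}.$$

**The sign of $\rho$.** We use a sign-change argument of the kind standard for Chebyshev systems (Karlin and Studden 1966). Introduce the age scale $t(x)=\int_0^x1/w$, on which $d(v/w)/dt=A(y_0)$. On this scale:

- the functions $v/w$ with $v\in V_{00}$ are the affine functions;
- $u_\kappa/w$ is strictly convex, since it has $a_0>0$ and $a_2=0$;
- $u_\gamma/w$ is strictly concave, since it has $a_0=0$ and $a_2>0$.

Under the weights $\nu_iw(x_i)^2$, the function $u_\kappa/w$ is orthogonal to all affine functions, and it has at most two zeros. If it changed sign at most once, some affine function would have a positive inner product with it. So it has the sign pattern $+,-,+$.

Subtract from $u_\gamma/w$ its chord through those two zeros. This leaves the inner product with $u_\kappa/w$ unchanged and produces the pattern $-,+,-$. Since $m\ge4$, we obtain $K_{12}<0$. Positive definiteness gives $\rho>-1$.

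**Condition (L3).** In the plane orthogonal to $V_{00}$, take the first axis along $u_\gamma$, with $u_\kappa$ in the upper half-plane. After translation by $(\tau,0)$, the set $\mathcal C_0$ becomes the ray at angle $0$, and $\mathcal C_1$ becomes the wedge of angles $[0,\pi/2+\varphi]$. At a point with polar coordinates $(r,\vartheta)$, the difference of squared distances is

$$
\begin{cases}
r^2\sin^2\vartheta,&0\le\vartheta\le\pi/2,\\
r^2,&\pi/2\le\vartheta\le\pi/2+\varphi,\\
r^2\cos^2(\vartheta-\pi/2-\varphi),&\pi/2+\varphi\le\vartheta\le\pi+\varphi,\\
0,&\text{otherwise}.
\end{cases}
$$

This equals $[S]_+^2$, which proves (L3). When $\tau=0$, the first and third regions each contribute $\tfrac14\mathbb P(\chi_1^2>t)$ to the upper tail, and the second contributes $\varphi e^{-t/2}/(2\pi)$. This is the identity in Eq. (5).

### C.4 Excluding distant fits

**Lemma C.3.** *Let $0<r\le c/\varepsilon$. If $\mu=he^f$ is in the model and $2H(f)\le r$, then $\mu=\mu_v$ for some $v\in V$ with $\|v\|\le4dr$.*

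*Proof.* Put $q=2(e^{f/2}-1)$, so that $\|q\|\le r$. Define weights $\omega(x_i)=N^{-1/2}+|q(x_i)|/r$, for which $\|\omega\|\le2$.

Fix a basis $v_1,\dots,v_d$ of $V$. Choose $d$ of the observed ages that maximize the absolute determinant of the matrix with entries $v_j(x_i)/\omega(x_i)$. Let $\mathcal Iu\in V$ interpolate a function $u$ at these ages. Cramer's rule and maximality give

$$|\mathcal Iu(x_i)|\le d\,\omega(x_i)\max_l\frac{|u(x_l)|}{\omega(x_l)}\qquad\text{for all }i.$$

In particular $\|\mathcal Iq\|\le2dr$, and $\|\mathcal Iu\|\le2d\sqrt N\|u\|_\infty$ for every $u$.

Let $q_v=2(e^{f_v/2}-1)$. Lemma C.2 gives

$$\|q_v-v\|_\infty\le C\|v\|_\infty^2/\Delta\le C\varepsilon\|v\|^2/\sqrt N.$$

For small $c$, the continuous map $v\mapsto\mathcal Iq-\mathcal I(q_v-v)$ therefore sends the ball of radius $4dr$ into itself. By Brouwer's theorem it has a fixed point, at which $\mathcal Iq_v=\mathcal Iq$. Thus $\mu_v$ and $\mu$ agree at $d$ ages, and Lemma C.1 shows that they are identical. ∎

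The next lemma uses one-sided brackets, in the manner of Wong and Shen (1995).

**Lemma C.4.** *Let $\mathcal F$ be the set of $f$ such that $he^f$ is in the model and $\nu(e^f)\le2N$. For $N\ge C$,*

$$\mathbb P\Big\{\sup_{f\in\mathcal F}\mathcal L(f/2)>t+2\Big\}\le\frac2N+CN^{36}e^{-t}.$$

*Proof.* Call $x_i$ central if $\sum_{j\le i}\nu_j\ge1/N$ and $\sum_{j\ge i}\nu_j\ge1/N$. The other ages have at most $2/N$ expected deaths in total. Except with probability $2/N$, they have no deaths.

Each $\mu=he^f$ with $f\in\mathcal F$ is monotone and satisfies $\sum_ie_i\mu(x_i)\le2N$. Since $e_i\ge e^{-B}\nu_i$, it is at most $2e^BN^2$ at every central age.

The total exposure is at most $N$. We can therefore choose a grid of at most $N^5+2$ central ages, including the first and last, with exposure at most $N^{-4}$ strictly between neighbors. Define $\mu^*=he^{f^*}$ as follows:

- at a grid age, round $\mu$ up to a multiple of $N^{-2}$;
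- between grid ages, use the larger of the two neighboring rounded values;
- at noncentral ages, put $\mu^*=h$.

At central ages $\mu^*\ge\mu$, and monotonicity gives

$$\sum_{\rm central}e_i\{\mu^*(x_i)-\mu(x_i)\}\le N^{-1}+2e^BN^{-2}\le2/N.$$

Using $\sqrt a-\sqrt b\le\sqrt{a-b}$ and Cauchy–Schwarz, we get $\nu(e^{f^*/2}-e^{f/2})\le\sqrt2+2/N\le2$. When all deaths occur at central ages, it follows that $\mathcal L(f/2)\le\mathcal L(f^*/2)+2$.

The function $\mu^*$ is determined by which of at most $CN^9$ fixed points lie strictly below the graph of $\mu$. These subgraphs cannot shatter $d+1$ points. Indeed, shattered points must have distinct ages, and the two alternating patterns would give two hazards that cross $d$ times, contrary to Lemma C.1.

Sauer's (1972) lemma states that such a class picks out at most $(n+1)^d$ subsets of any $n$ points. There are thus at most $CN^{36}$ functions $f^*$. For each of them, $\mathbb P\{\mathcal L(f^*/2)>t\}\le e^{-t}$ by Markov's inequality. ∎

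### C.5 Completion of the proof

Except with probability $C/N\le C\varepsilon^2$, we have $0<D_+\le2N$. The null and full models are both closed under multiplication by positive constants, and the best multiple satisfies $\nu(e^f)=D_+$. Both models contain $h$. In both suprema we may therefore restrict attention to $f\in\mathcal F$ with $\mathcal L(f)\ge0$.

Take $r=c'/\varepsilon$, with $c'$ so small that Lemma C.3 applies and $4dc'\le c_*$. Suppose that one of these $f$ has $2H(f)>r$. By Eq. (A.2), $\mathcal L(f/2)>r^2/8$. By Eq. (A.3) and Lemma C.4, this event has probability at most

$$\min\big\{3^me^{-r^2/16},\ 2/N+CN^{36}e^{-r^2/8}\big\}.$$

This is at most $C\varepsilon$ when $\varepsilon^2\min(m,\log N)$ is sufficiently small.

Outside these events, Lemma C.3 places every remaining fit in the ball $\|v\|\le c_*/\varepsilon$. By Appendix C.3, $T=T_{\rm loc}$. Lemma B.1 now gives Eq. (4). ∎

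### C.6 Proof of Corollary 2.2

The inequality in part 1 follows from Eqs. (4) and (5). For optimality, fix the ages and baseline exposures and take $\gamma_0=0$. Up to positive factors, $u_\kappa$ and $u_\gamma$ are the residuals of $e^{-\beta_0x}$ and $-e^{\beta_0x}$ after weighted regression on $1$ and $x$. As $\beta_0\to0$, their leading terms are the residuals of $\pm\beta_0^2x^2/2$, so $\rho\to-1$. Letting first $n\to\infty$ and then $\beta_0\to0$ shows that any cutoff below $t_\alpha(\pi/2)$ exceeds the level.

For part 2, continuity gives $\sup_\Theta\varepsilon=O(n^{-1/2})$. By Appendix C.5 and Eq. (B.1), with probability tending to one the null maximum is attained, and only at hazards $\mu_v$ with $\|v\|\le4\|Z\|$. By Eqs. (C.3) and (C.5), their initial values and coefficients converge in probability to the true ones, uniformly over $\Theta$. Hence $\widehat\varphi-\varphi\to0$ in the same sense.

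The function $t_\alpha$ is continuous, and $F_{\varphi,0}$ is continuous on $(0,\infty)$. The claim follows from Eqs. (4) and (5), with $\tau=0$ when $\gamma_0=0$. ∎

## D Proof of Theorem 2.3

Iterated-logarithm growth from many nearly independent scales is the mechanism found by Hartigan (1985). Here we need its size precisely enough to compare it with the gain of the null fit.

### D.1 Reduction and notation

In this appendix $\Delta=\beta_0L$. On $[0,1]$, the space $V$ consists of the solutions of $v'''=-\Delta v''$. Every weak limit of the rescaled designs has at least three support points, and a nonzero solution has at most two zeros. Compactness gives $\Gamma\le C$ and $\sigma\asymp L$, so $\varepsilon\asymp1/\zeta$.

Theorem 2.1 gives the half-and-half limit when $m$ is fixed and $\zeta\to\infty$. It also does so when $\zeta^2\ge C\log N$ for a large $C$, and then $\zeta-z\to\infty$. By passing to subsequences, it remains to treat two cases.

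- **Case I:** $k\to\infty$, $\zeta^2\le C\log N$ and $\zeta-z\to a$. We prove part 2. Put $y=\zeta+z$.
- **Case II:** $m$ is fixed and $\zeta$ has a finite limit. We show that the half-and-half limit fails. Put $y=\sqrt{\log N}$.

In both cases $y\to\infty$, $y\le C\sqrt{\log N}$ and $\Delta\le C\sqrt{(\log N)/N}$.

Put $u=(x_m-x)/L$, and let $P$ be the distribution with weights $e_i/\sum_je_j\asymp1/m$. Let $\psi_b$ be $e^{-bu}$ standardized to mean zero and variance one under $P$. Let $\psi_0$ be the standardized version of $-u$. Write $b^*=\min(1+b,m)$. We have

$$
-C\le\psi_b\le C\sqrt{b^*},\qquad P|\psi_b|\le\frac C{\sqrt{b^*}},\qquad
\int_0^b\|\partial_t\psi_t\|_{L^2(P)}\,dt\le C(1+\log b^*).
\tag{D.1}
$$

For $b\le1$, these bounds follow from the smoothness of $(e^{-bu}-1)/b$. For $b\ge1$, geometric sums give $P(e^{-bu})\asymp P(e^{-2bu})\asymp1/b^*$. Comparing the sets $u\le1/(4b)$ and $u\ge1/2$ shows that the variance of $e^{-bu}$ is also of order $1/b^*$. Finally,

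$$\|\partial_b\psi_b\|_{L^2(P)}\le C\sqrt{b^*}\,\|ue^{-bu}\|_{L^2(P)},$$

which is at most $C/b$ for $1\le b\le m$, and at most $Cm^{-1}e^{-b/m}$ for $b\ge m$.

Up to a constant factor, the Gompertz–Makeham hazards are

$$q=1+\frac{s\psi_b}{\sqrt N},\qquad b=\beta L>0,\qquad 0<s\le s_b=\sqrt N\,\frac{\operatorname{sd}_P(e^{-bu})}{P(e^{-bu})}.$$

The null model is $s=s_b$. We have $s_b\asymp b\sqrt N$ for $b\le1$, and $s_b\ge c\sqrt N$ for $b\ge1$.

After maximizing over the constant factor, twice the gain over the best constant hazard is $\Lambda(s,b)=2D(\log q)$. So $T=\Lambda_1-\Lambda_0$, where $\Lambda_1$ and $\Lambda_0$ are the suprema of $\Lambda$ over the two models. Both are nonnegative, as we see by letting $b\to0$.

The true hazard has $b=\Delta$ and $s_\Delta=\zeta\{1+O(\Delta)\}$. By Eq. (D.1),

$$
0\le\nu(q-1)=s\,s_\Delta P(\psi_b\psi_\Delta)\le\frac{Csy}{\sqrt{b^*}},
\tag{D.2}
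$$

where nonnegativity holds because both functions decrease in $u$. Uniformly in $b$,

$$
X_b:=\frac{D(\psi_b)}{\sqrt N}=\frac{G(\psi_b)}{\sqrt N}+\zeta r(b)+o(1),\qquad r(b)=P(\psi_b\psi_0).
\tag{D.3}
$$

In particular $X_0=\zeta+Z_1+o(1)$, where $Z_1=G(\psi_0)/\sqrt N$.

We bound suprema of likelihood ratios by integrating their derivatives, as in Ibragimov and Has'minskii (1981). If a positive function $p$ depends smoothly on a parameter, then $e^{\mathcal L(\log p)}$ is the likelihood ratio for the means $\nu_ip(x_i)$. A change of measure and Cauchy–Schwarz give

$$
\mathbb E\big|\partial e^{\mathcal L(\log p)}\big|\le\nu\{(\partial p)^2/p\}^{1/2}.
\tag{D.4}
$$

### D.2 Discarding extreme fits

We show that, with probability tending to one, $\Lambda(s,b)\le0$ for all fits with $b^*>Ny^2$ or $s>y^4$.

First suppose that $b^*>Ny^2$. Then $m>Ny^2$ and $b\ge\bar b:=Ny^2/2$. Write $q=1+\theta(\pi_b-1)$, with $\pi_b=e^{-bu}/P(e^{-bu})$ and $0<\theta\le1$. Then $\Lambda\le2\theta\{D(\pi_b)-D_+\}$.

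The expected number of deaths with $u\le1/(Ny)$ is $O(1/y)$, so with probability tending to one there are none. For $u>1/(Ny)$,

$$\pi_b(u)\le Cbe^{-bu}\le C\bar be^{-\bar bu}.$$

The sum of the last bound over the deaths at these ages has expectation at most $CNe^{-y/2}$. Thus $D(\pi_b)=o_{\mathsf P}(N)$ uniformly over these $b$, while $D_+/N\to1$ in probability.

Now let $b$ range over the interval where $b^*\le Ny^2$. By Eq. (D.1), the curve $\psi_b$ has length at most $C\log k$ there. Take $s=y^4$, so that $q\ge1/2$. We have

$$\tfrac12\Lambda=2\mathcal L(\tfrac12\log q)+\nu(q-1)-\|\sqrt q-1\|^2.$$

By Eq. (D.1),

$$\|\sqrt q-1\|^2\ge\frac{cs^2}{1+s\sqrt{b^*/N}}\ge c\min\{s^2,\,s\sqrt{N/b^*}\}\ge cy^3.$$

By Eq. (D.2), $\nu(q-1)$ is uniformly of smaller order than the minimum in this display. Applying Eq. (D.4) to $p=\sqrt q$ gives

$$\mathbb E\sup_be^{\mathcal L(\frac12\log q)}\le Cy^4\log k,$$

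so $\sup_b\mathcal L(\tfrac12\log q)=O_{\mathsf P}(y^2)$.

Hence $\Lambda(y^4,b)<0$ for all these $b$, with probability tending to one. The function $\Lambda$ is concave in $s$ and vanishes at $s=0$, so it is negative for all larger $s$ too.

### D.3 Quadratic approximation and the null fit

Suppose that $s\le y^4$ and $b^*\le N^{1/3}$. Then $|q-1|\le Cy^4N^{-1/3}$. Since $\psi_b$ is monotone, Eqs. (A.1) and (D.1) give

$$D(\psi_b^2)/N=1+O(\Delta)+O(Mb^*/\sqrt N).$$

Expanding the logarithm, we obtain, uniformly over this range,

$$
\Lambda(s,b)=2sX_b-s^2+o_{\mathsf P}(1).
\tag{D.5}
$$

In the null model, $s_b\le y^4$ forces $b\le Cy^4/\sqrt N$. There $X_b-X_0=O\{b(M+y)\}$, and $s_b$ takes every value in $(0,y^4]$. With Appendix D.2, this gives

$$
\Lambda_0=[X_0]_+^2+o_{\mathsf P}(1).
\tag{D.6}
$$

### D.4 The gain from steep fits in Case I

**Upper bound.** Let $\Lambda_{\rm far}$ be the supremum over fits with $b^*>y^{10}$, or zero if there are none. We claim that

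$$
\Lambda_{\rm far}\le z^2+O_{\mathsf P}(\log y).
\tag{D.7}
$$

By Appendix D.2, we may assume that $s\le y^4$ and $b^*\le Ny^2$. For $b^*>y^{10}$, Eq. (D.2) gives

$$\tfrac12\Lambda=\mathcal L(\log q)+\nu(q-1)\le\mathcal L(\log q)+C.$$

Put $W(s,b)=e^{\mathcal L(\log q)}$, and let $\widetilde G(f)=D(f)-\nu(qf)$. With subscripts denoting derivatives,

$$W_{sb}=W\big\{\widetilde G(q_s/q)\,\widetilde G(q_b/q)+\widetilde G(q_{sb}/q)-D(q_sq_b/q^2)\big\}.$$

The change of measure used for Eq. (D.4), together with $q\ge1/2$, gives

$$\mathbb E|W_s|\le C,\qquad \mathbb E|W_{sb}|\le C(1+s)\|\partial_b\psi_b\|_{L^2(P)}.$$

Since $W(0,b)=1$,

$$\sup W\le1+\int|W_s(s,0)|\,ds+\iint|W_{sb}|\,ds\,db.$$

Hence $\mathbb E\sup W\le Cy^8\log k$. Markov's inequality proves Eq. (D.7).

**Lower bound.** We claim that

$$
\Lambda_1\ge z^2-o_{\mathsf P}(z).
\tag{D.8}
$$

Take all $b_j=k^{1/4}z^{8j}$, $j\ge0$, that are at most $k^{1/3}/2$. Their number lies between $c\log k/\log z$ and $\log k$. The intervals $I_j=(z^{-4}/b_j,\ z^4/b_j]$ are disjoint. Since $\psi_b^2\le C(be^{-2bu}+1/b)$ for these $b$,

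$$P(\psi_{b_j}^21_{I_j^c})\le C\big(z^{-4}+b_j/m+e^{-2z^4}+1/b_j\big)\le Cz^{-4}.$$

The variables $Y_j=G(\psi_{b_j}1_{I_j})/\sqrt N$ are independent centered Poisson sums. They have variances $1+O(z^{-4})$ and jumps at most $Ck^{-1/3}$. For fixed $\eta>0$ and large $k$, the classical Berry–Esseen theorem gives

$$\mathbb P(Y_j>z-\eta)\ge1-\Phi\{z-\eta+O(z^{-3})\}-Ck^{-1/3}\ge\frac{c_\eta e^{\eta z}}{z\log k}.$$

The sum of these probabilities diverges, so $\max_jY_j>z-\eta$ with probability tending to one.

By Bernstein's inequality, each omitted part $G(\psi_{b_j}1_{I_j^c})/\sqrt N$ exceeds $\eta$ in absolute value with probability at most $2e^{-c_\eta z^4}$. There are at most $\log k=e^{z^2/2}$ of them. The mean of $X_{b_j}$ is nonnegative by Eq. (D.2). Therefore $\max_jX_{b_j}>z-2\eta$ with probability tending to one.

Taking $s=z\le s_{b_j}$ in Eq. (D.5) gives $\Lambda_1\ge z^2-4\eta z-o_{\mathsf P}(1)$. As $\eta$ is arbitrary, Eq. (D.8) follows.

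### D.5 The limit in Case I

If $a=-\infty$, then $[X_0]_+\le z-1$ with probability tending to one. Eqs. (D.6) and (D.8) give $T\to\infty$ in probability, as required.

Suppose that $a>-\infty$, so that $\zeta\asymp y$. Let $\Lambda_{\rm near}$ be the supremum over fits with $b^*\le y^{10}$. On this range, integrating $G(\partial_b\psi_b)$ and using Eq. (D.1) gives

$$\sup_b|G(\psi_b)|/\sqrt N=O_{\mathsf P}(\log y)=o_{\mathsf P}(\zeta).$$

For each fixed $\eta>0$, the correlation $r(b)$ is eventually bounded away from one on $b\ge\eta$. For large $b$, this follows from $r(b)\le C/\sqrt{b^*}$ and $m\to\infty$. On compact ranges of $b$, it follows because every weak limit of $P$ has a positive density. By Eq. (D.3), with probability tending to one, $X_b<X_0$ for all $b\ge\eta$ in the range.

For $b\le\eta\le1$, write $\psi_b=\psi_0\cos\theta_b+\chi_b\sin\theta_b$. Here $\chi_b$ is the standardized residual of $(e^{-bu}-1+bu)/b^2$ after regression on $1$ and $u$ under $P$. That function is smooth at $b=0$. Hence $\theta_b\asymp b$ and $\|\chi_b-\chi_0\|_{C^1}\le Cb$.

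Put $Z_2=G(\chi_0)/\sqrt N$. The mean of $D(\chi_b)/\sqrt N$ is $O(\zeta\Delta)=o(1)$. By Eq. (A.1),

$$
X_b=X_0\cos\theta_b+\{Z_2+O(bM)+o(1)\}\sin\theta_b.
\tag{D.9}
$$

The functions $\psi_0$ and $\chi_0$ are bounded and orthonormal under $P$. So $(Z_1,Z_2)$ converges to a pair of independent standard normal variables.

By Cauchy–Schwarz, Eq. (D.9) gives $[X_b]_+^2\le X_0^2+[Z_2+C\eta M+o(1)]_+^2$ for $b\le\eta$. With Eq. (D.5), this bounds $\Lambda_{\rm near}$ from above.

For a lower bound on the event $Z_2>\eta$, choose $b$ with $\tan\theta_b=Z_2/X_0$. Then $b\asymp Z_2/\zeta$, and Eq. (D.9) gives $X_b^2=X_0^2+Z_2^2+o_{\mathsf P}(1)$. The choice $s=X_b$ is admissible with probability tending to one, because $s_b\ge c\eta\sqrt N/\zeta$. On the event $Z_2\le\eta$, use the null fit. Letting $\eta\to0$, we obtain

$$
\Lambda_{\rm near}=X_0^2+[Z_2]_+^2+o_{\mathsf P}(1).
\tag{D.10}
$$

Now fix $\eta>0$ and compare $X_0$ with $z$.

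- On the event $X_0>z+\eta$, we have $X_0^2-z^2\ge c\eta y$ with probability tending to one. Eqs. (D.6), (D.7) and (D.10) then give $T=[Z_2]_+^2+o_{\mathsf P}(1)$.
- On the event $X_0<z-\eta$, Eqs. (D.6) and (D.8) show that $T$ diverges in probability.

Since $X_0-z=(\zeta-z)+Z_1+o(1)$, letting $\eta\to0$ gives $\mathbb P(T\le t)\to\Phi(a)\Phi(\sqrt t)$ for every $t>0$. This proves part 2.

### D.6 A fixed number of ages

In Case II, $b^*\le m$, so Eq. (D.5) holds for every $b$. With Appendix D.2 and Eq. (D.6),

$$T\le\sup_b[X_b]_+^2-[X_0]_+^2+o_{\mathsf P}(1).$$

Let $P_i$ be the weights of $P$, and put $Y(x_i)=(D_i-D_+P_i)/(\sqrt NP_i)$. Then $X_b=P(Y\psi_b)$. The Pearson statistic $P(Y^2)$ converges to a noncentral chi-squared variable $\mathcal X$ with $m-1$ degrees of freedom.

The functions $\psi_b$ and $\psi_0$ are decreasing in $u$ and have unit variance, so each has range at least $2$. Keeping only the two extreme ages in their covariance gives $r(b)\ge4P_1P_m\ge r_0>0$, with $r_0$ independent of $b$.

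If $X_0\ge0$, then $X_b^2-X_0^2\le\sqrt{1-r(b)^2}\,P(Y^2)$, because the difference of the two rank-one projections has largest eigenvalue $\sqrt{1-r(b)^2}$. If $X_0<0$, then $r(b)>0$ gives $[X_b]_+^2\le\{1-r(b)^2\}P(Y^2)$. With $\varrho=\sqrt{1-r_0^2}<1$, we conclude that

$$\limsup\mathbb P(T>t)\le\mathbb P(\mathcal X\ge t/\varrho)=\exp\{-t/(2\varrho)+O(\sqrt t)\}.$$

For large $t$ this is less than $1-\Phi(\sqrt t)$, so the half-and-half limit fails.

Every subsequence has a further subsequence on which either $m$ is fixed and $\zeta$ converges in $[0,\infty]$, or $k\to\infty$ and $\zeta-z$ converges in $[-\infty,\infty]$. On each of these we have shown that the half-and-half limit holds exactly when $\zeta-z\to+\infty$. This proves part 1. ∎
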